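\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm,bottom=3cm,left=3cm,right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The degree--diameter problem for exact average consensus:\\ fixed diameter and the role of negative weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agents, each storing one real number, can compute their exact average in $k$ linear iterations on a fixed undirected graph of maximum degree $d$, when the designer chooses the graph and the time-varying weights. For fixed $k$ and $d\to\infty$, the Moore bound allows at most $(1+o(1))d^k$ agents, whereas de Bruijn graphs serve about $(d/2)^k$. Our main result is that $(1-o(1))d^k$ agents can be served, for every fixed $k$, if weights of both signs are allowed. This builds on, and strengthens, the recent solution of Bollob\'as' conjecture on the degree--diameter problem. We also prove that negative weights are indispensable. With nonnegative weights and $k\ge2$, at most $\frac{32}{27}((1+o(1))d/2)^k$ agents can be served, where the $o(1)$ depends only on $d$. Finally, with nonnegative weights and for each fixed $d\ge 3$, almost all $d$-regular graphs need a constant factor more iterations than their diameter.
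\end{abstract}

\section{Introduction}

In average consensus, the agents of a network compute the mean of their initial values through exchanges with their neighbors. The task is a subroutine of many methods for distributed estimation, optimization and learning. With constant weights, one usually settles for asymptotic convergence and optimizes its rate \cite{XB}. The exact average can be obtained in finite time if the agents remember their past states \cite{SH}, or if the weights vary with time \cite{Geo,Kib,Ko}.

Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} asked how fast the second option can be. The diameter of the graph is a lower bound on the number of iterations, and the \emph{definitive consensus conjecture} of Georgopoulos \cite{Geo} asserted that it can always be met. They disproved the conjecture. They also proved it for distance-regular graphs, using the fact that these graphs have few distinct eigenvalues.

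Other work lets the designer choose the network. Among directed graphs of bounded in-degree, de Bruijn graphs are optimal \cite{DCZ}. Topologies that change at every step are studied in \cite{JNUY,NJYU}, and fixed topologies for all-reduce, without the restriction to one number per agent, in \cite{Zhao}. For a fixed undirected graph, the benchmark is the classical degree--diameter problem \cite{MS}. The Moore bound limits a graph of maximum degree $d$ and diameter $k$ to about $d^k$ nodes. Cames van Batenburg and Korsky \cite{CK} recently proved a conjecture of Bollob\'as by showing that this bound is asymptotically tight for every fixed $k$.

That theorem says that $(1-o(1))d^k$ agents can all \emph{influence} each other in $k$ steps. Since the definitive consensus conjecture is false, it does not say that they can \emph{average} in $k$ steps. The best construction for general $k$ that we know of is the de Bruijn graph, which loses a factor $2^k$.

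In this paper we remove that factor. For every fixed $k$, exact average consensus among $n$ agents can be reached in $k$ steps on a graph of maximum degree $(1+o(1))n^{1/k}$. Asymptotically, no protocol can use a smaller degree, even with nonlinear updates and unlimited memory and message size. Our protocols use negative weights, and we show that they must. For every fixed $k\geq2$ and large $n$, nonnegative weights require degree at least $1.88\,n^{1/k}$, and the constant in our bound tends to $2$ as $k$ grows.

Section \ref{sec:setting} states the problem and the main theorem, and recalls what is known. Section \ref{sec:nonneg} proves the bound for nonnegative weights. In Section \ref{sec:main}, we show how graphs that are close to the Moore bound and have boundedly many distinct eigenvalues can be turned into consensus networks, and we apply this to the flag graphs of \cite{CK}. Section \ref{sec:many} lets the number of steps grow and treats random regular graphs.

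\section{Problem setting and previous results}\label{sec:setting}

\subsection{Problem setting}

We use the model of \cite{HJOV}. Let $\G$ be a connected undirected graph on $n$ nodes, with diameter $D(\G)$. We write $\Nb[v]$ for the set formed by a node $v$ and its neighbors. A real $n\times n$ matrix $A$ \emph{complies} with $\G$, written $A\in\M(\G)$, if $[A]_{uv}=0$ whenever $u\notin\Nb[v]$. Each agent stores one real number, and the vector of states evolves as $\mathbf{x}^{(t)}=A^{(t)}\mathbf{x}^{(t-1)}$ with $A^{(t)}\in\M(\G)$.

Let $J$, or $J_n$, denote the square all-ones matrix. Every initial vector is exactly averaged after $k$ steps if and only if the product of the updates is $J/n$. After rescaling one factor, this reads
\begin{equation}\label{eq:prod}
A^{(k)}\cdots A^{(1)}=J .
\end{equation}
The \emph{consensus number} $c(\G)$ is the least $k$ for which \eqref{eq:prod} has a solution in $\M(\G)$. We define $c_+(\G)$ in the same way with nonnegative matrices, a class that contains all row- or column-stochastic updates. Clearly $D(\G)\le c(\G)\le c_+(\G)$.

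\begin{defn}
We denote by $\nu(d,k)$ the largest number of nodes of a graph with maximum degree at most $d$ and $c(\G)\le k$. Requiring $c_+(\G)\le k$ instead defines $\nu_+(d,k)$.
\end{defn}

Counting the nodes within distance $k$ of a given node yields the Moore bound
\begin{equation}\label{eq:moore}
\nu_+(d,k)\le\nu(d,k)\le 1+d\sum_{i=0}^{k-1}(d-1)^i\le (d+1)^k .
\end{equation}
Our main result, proved in Section \ref{sec:main}, is the following.

\begin{thm}\label{thm:main}
Fix $k\ge1$. For every sufficiently large $n$, there is a graph $\G$ on $n$ nodes with maximum degree $(1+o(1))n^{1/k}$ and $c(\G)=D(\G)=k$. In particular,
\[
\lim_{d\to\infty}\frac{\nu(d,k)}{d^k}=1 .
\]
\end{thm}

\subsection{Previous results}

The de Bruijn matrix on words of length $k$ over $b$ letters has a one at position $((y_2,\dots,y_k,y),(y_1,\dots,y_k))$ for every word and every letter $y$, and zeros elsewhere. Its $k$-th power is $J$, as used in \cite{DCZ}, and it complies with an undirected graph of maximum degree at most $2b$. Hence
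\begin{equation}\label{eq:db}
\nu_+(d,k)\ge\lfloor d/2\rfloor^k .
\end{equation}

It is shown in \cite{HJOV} that $c(\G)\le k$ if $\M(\G)$ contains a symmetric, nonnegative, irreducible matrix with constant row sums and $k+1$ distinct eigenvalues. The symmetric incidence matrix of a projective plane with a polarity is such a matrix, and it reaches the Moore bound asymptotically for $k=2$. Generalized quadrangles and hexagons with a polarity, used for the degree--diameter problem in \cite{Del}, do the same for $k=3$ and $k=5$ along sparse sequences of degrees. By the Feit--Higman theorem \cite{FH}, generalized polygons cannot settle the problem for general $k$.

The graphs of \cite{CK} exist for every $k$. The number of their distinct eigenvalues is bounded in terms of $k$, but we only have the bound $(2k+1)!$, far from $k+1$. We will see that this weaker property suffices once the graph is modified.

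\section{The Moore bound is not tight for nonnegative weights}\label{sec:nonneg}

An agent with one register cannot avoid returning to a neighbor part of what it has just received, unless it sends and receives on different edges. With nonnegative weights, these echoes are never cancelled, and they overload the entries of the product that correspond to nearby nodes. Each agent must therefore split its edges between input and output. We make this precise by an entropy argument.

Let $\G$ have $n$ nodes and maximum degree at most $d$, and let $k\ge2$. Suppose that $A^{(1)},\dots,A^{(k)}\in\M(\G)$ are nonnegative, and that the entries of $A^{(k)}\cdots A^{(1)}$ are at most $1$ and sum to $n\mu>0$. Equation \eqref{eq:prod} is the case $\mu=n$. Define a random walk by
\begin{equation}\label{eq:walk}
\Pr[X_0=x_0,\dots,X_k=x_k]=\frac1{n\mu}\prod_{t=1}^k[A^{(t)}]_{x_tx_{t-1}} .
\end{equation}
For $1\le t\le k-1$, the product form shows that $X_{t-1}$ and $X_{t+1}$ are independent given $X_t$. With $H$ denoting Shannon entropy in natural units, set
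\[
a_t=e^{H(X_{t-1}\mid X_t)},\qquad b_t=e^{H(X_{t+1}\mid X_t)} .
\]

\begin{lem}\label{lem:entropy}
We have $\mu^2\le a_1b_{k-1}\prod_{t=1}^{k-1}a_tb_t$.
\end{lem}
\begin{proof}
Each value of $(X_0,X_k)$ has probability at most $1/(n\mu)$. The chain rule then gives
\[
\log(n\mu)\le H(X_0,\dots,X_k)\le H(X_1)+H(X_0\mid X_1)+\sum_{t=1}^{k-1}H(X_{t+1}\mid X_t).
\]
Since $H(X_1)\le\log n$, we get $\mu\le a_1\prod_tb_t$. Reversing time gives $\mu\le b_{k-1}\prod_ta_t$. We multiply the two inequalities.
\end{proof}

For a given $t$, let $\alpha_v$ and $\beta_v$ be the laws of $X_{t-1}$ and $X_{t+1}$ given $X_t=v$. Both are supported on $\Nb[v]$. Split this set into
\[
\In_v=\{u\in\Nb[v]:\alpha_v(u)\ge\beta_v(u)\},\qquad \Out_v=\Nb[v]\setminus\In_v,
\]
and let $\omega_v=\alpha_v(\Out_v)+\beta_v(\In_v)$. By the Cauchy--Schwarz inequality and conditional independence,
\begin{equation}\label{eq:overlap}
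\omega_v=\sum_u\min\{\alpha_v(u),\beta_v(u)\}\le\sum_u\sqrt{\alpha_v(u)\beta_v(u)}
\le\sqrt{(d+1)\Pr[X_{t-1}=X_{t+1}\mid X_t=v]} .
\end{equation}
Finally, define
\[
d_*=(d+3)(d+1)^{\sqrt{8/(d+1)}},
\]
and note that $d_*/d\to1$ as $d\to\infty$.

\begin{prop}\label{prop:mass}
Let $\G$ have $n$ nodes and maximum degree at most $d$. If a product of $k$ nonnegative matrices of $\M(\G)$ has all its entries at most $1$, then their sum is at most $C_k\,n\,(d_*/2)^k$, where $C_1=2$, $C_2=1$, and $C_k=32/27$ for $k\ge3$.
\end{prop}
\begin{proof}
We use induction on $k$. For $k=1$ the sum is at most $n(d+1)\le nd_*$. Let $k\ge2$ and write the sum as $n\mu$. Since $C_k\geq1$, we may assume that $\mu\ge(d_*/2)^k$.

Fix $1\le t\le k-1$, and replace $A^{(t+1)}A^{(t)}$ in the product by its diagonal part. This keeps exactly the walks with $x_{t-1}=x_{t+1}$, so the entries remain at most $1$. If $k=2$, the new product is diagonal and its sum is at most $n$. If $k\ge3$, we absorb the diagonal matrix into an adjacent factor and obtain a product of $k-2$ nonnegative compliant matrices, to which the induction hypothesis applies. In both cases the sum is at most $2n(d_*/2)^{k-2}$. Therefore
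\[
\Pr[X_{t-1}=X_{t+1}]\le 8/d_*^2\le 8/(d+1)^2 .
\]
Taking expectations over $v=X_t$ in \eqref{eq:overlap} and using concavity, we obtain $\Ex\,\omega_v\le\sqrt{8/(d+1)}$.

Give weight $1$ to each element of $\In_v$ and weight $1/(d+1)$ to each element of $\Out_v$. The total weight is at most $|\In_v|+1$. Gibbs' inequality, applied to $\alpha_v$ and the normalized weights, gives
\[
H(\alpha_v)\le\log(|\In_v|+1)+\omega_v\log(d+1).
\]
By Jensen's inequality, $a_t\le(\Ex|\In_v|+1)(d+1)^{\sqrt{8/(d+1)}}$. The same bound holds for $b_t$ with $\Out_v$ in place of $\In_v$. As $|\In_v|+|\Out_v|\le d+1$, we conclude that
\[
a_t+b_t\le d_* .
\]
Hence $a_tb_t\le d_*^2/4$, and both $a_t^2b_t$ and $a_tb_t^2$ are at most $4d_*^3/27$. For $k=2$, Lemma \ref{lem:entropy} gives $\mu\le a_1b_1\le(d_*/2)^2$. For $k\ge3$, it gives
\[
\mu^2\le(a_1^2b_1)(a_{k-1}b_{k-1}^2)\prod_{t=2}^{k-2}a_tb_t
\le\Big(\frac{4d_*^3}{27}\Big)^2\Big(\frac{d_*}{2}\Big)^{2(k-3)},
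\]
that is, $\mu\le\frac{32}{27}(d_*/2)^k$.
\end{proof}

For fixed $k\ge2$ and large $d$, de Bruijn graphs are thus optimal for nonnegative weights up to a factor $32/27+o(1)$.

\begin{thm}\label{thm:nonneg}
For all $d\ge2$ and $k\ge2$,
\[
\lfloor d/2\rfloor^k\le\nu_+(d,k)\le\tfrac{32}{27}\,(d_*/2)^k .
\]
Moreover, $\nu_+(d,2)/d^2\to1/4$ and $\nu_+(d,3)/d^3\to4/27$ as $d\to\infty$.
\end{thm}
\begin{proof}
All the upper bounds follow from Proposition \ref{prop:mass}, since the entries of $J$ sum to $n^2$. In view of \eqref{eq:db}, it remains to give a construction for $k=3$.

Take as nodes the triples $(x,y,z)$, where $x$ and $z$ range over a set of size $\lfloor2d/3\rfloor$ and $y$ over a set of size $\lfloor d/3\rfloor$. Let $A$ be the zero-one matrix linking $(x,y,z)$ to all $(x',y,z)$, and $B$ the one linking $(x,y,z)$ to all $(z,y',x)$. Both are symmetric, so they comply with a common graph of maximum degree at most $d$. Each ordered pair of nodes is joined by exactly one walk of the form
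\[
(x,y,z),\quad (x',y,z),\quad (z,y',x'),\quad (z',y',x').
\]
Hence $ABA=J$.
\end{proof}

\begin{remark}
The upper bound is robust. If a product of $k\ge2$ nonnegative compliant matrices is row-stochastic and has entries at most $C/n$, then Proposition \ref{prop:mass}, applied after multiplication by $n/C$, gives $n\le\frac{32}{27}C(d_*/2)^k$.
\end{remark}

\section{Graphs for which the Moore bound is asymptotically tight}\label{sec:main}

In a graph close to the Moore bound, most pairs of nodes are joined by exactly one walk of length $k$. So the $k$-th power of the adjacency matrix agrees with $J$ in most entries. We must correct the other entries without any additional step and with almost no additional edges. We show that, after passing to a Kronecker power, this can be done by a small set of auxiliary agents working in parallel with the others.

\subsection{Solutions based on a graph with few eigenvalues}

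We first state a general theorem, and then prove it through three lemmas.

\begin{thm}\label{thm:general}
Fix $k\ge2$. Consider a sequence of graphs $\HH$ of diameter at most $k$, with $N\to\infty$ nodes and maximum degree $\Delta$. Suppose that, for some constants $\sigma>0$ and $R$,
\begin{enumerate}[(a)]
\item $\Delta^k\le N+O(N^{1-\sigma})$;
\item the adjacency matrix $A$ of $\HH$ has at most $R$ distinct eigenvalues.
\end{enumerate}
Then for every $\eps\in(0,1/4)$ there is a positive integer $r$ with the following property. For every large enough $N$ in the sequence and every integer $n$ with
\[
(1+2\eps)N^r\le n\le(1+3\eps)N^r,
\]
there is a graph $\G$ on $n$ nodes with maximum degree at most $(1+6\eps)n^{1/k}$ and $c(\G)\le k$.
\end{thm}

In this subsection, asymptotic notation refers to $N\to\infty$ with $k,\sigma,R,\eps$ and $r$ fixed. The method of \cite{HJOV} spends one step on each nontrivial eigenvalue. We cancel only one. Let $\lambda$ be an eigenvalue of $A$ of largest multiplicity, and set
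\[
P=A^{k-1}(A-\lambda I),\qquad E=P-J_N .
\]
The error $E$ turns out to be both sparse and rank-deficient.

\begin{lem}\label{lem:error}
There are constants $\gamma,\theta\in(0,1)$ such that, for large $N$, every row and column of $E$ has at most $N^{1-\gamma}$ nonzero entries, and $\operatorname{rank}E\le\theta N$.
\end{lem}
\begin{proof}
Fix a node $i$. At most $(\Delta+1)^{k-1}=O(N^{1-1/k})$ nodes are within distance $k-1$ of $i$. Every other node $j$ is at distance exactly $k$, so $[A^{k-1}]_{ij}=0$, and $[P]_{ij}=[A^k]_{ij}$ is a positive integer. These integers sum to at most $\Delta^k$. The number of them that differ from $1$ is therefore at most
\[
\Delta^k-N+(\Delta+1)^{k-1}=O(N^{1-\sigma}+N^{1-1/k}).
\]
As $E$ is symmetric, the first claim holds for any positive $\gamma<\min\{\sigma,1/k\}$.

By (b), the kernel of $A-\lambda I$ has dimension at least $N/R$. Thus $\operatorname{rank}E\le N-N/R+1$, and we may take $\theta=1-1/(2R)$.
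\end{proof}

The next definition measures the agents and edges needed to apply a matrix in $k$ steps.

\begin{defn}
A \emph{factorization} of a matrix is an expression of it as a product $B_k\cdots B_1$ of exactly $k$ real matrices, possibly rectangular. Its \emph{width} is the largest of the $k-1$ inner dimensions. Its $t$-th \emph{fan} is the largest number of nonzero entries in a row or column of $B_t$.
\end{defn}

Factorizations can be combined in two ways. Taking Kronecker products factor by factor gives a factorization of the Kronecker product, whose width and fans are at most the products of the original ones. To factorize a sum, we stack the first factors vertically, put the last factors side by side, and form block-diagonal matrices from the others. The width and fans are then at most the sums of the original ones.

The all-ones matrix has very flexible factorizations: work can be moved from one step to another, and width can be traded for fan.

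\begin{lem}\label{lem:ones}
Let $M,\ell,p_1,\dots,p_k$ be positive integers with $\ell p_1\cdots p_k\ge M$. Then $J_M$ has a factorization of width $p_1\cdots p_k$ whose $t$-th fan is at most $\ell p_t$.
\end{lem}
\begin{proof}
Let $p=p_1\cdots p_k$. The matrix $J_p=J_{p_1}\otimes\dots\otimes J_{p_k}$ is the product of the $k$ matrices $I\otimes\dots\otimes J_{p_t}\otimes\dots\otimes I$, whose fans are $p_t$. Choose a $p\times M$ zero-one matrix $L$ with exactly one $1$ per column and at most $\ell$ per row. Then $J_M=L^TJ_pL$. We absorb $L$ into the first factor and $L^T$ into the last.
\end{proof}

The key step is to factorize the error of a Kronecker power of $P$ at small cost. Expanding the Kronecker power of a low-rank plus sparse matrix, and balancing the layers of the resulting circuits, are ideas from the construction of low-depth linear circuits \cite{Alman,AGP}. Here the width and every individual fan must be small simultaneously.

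\begin{lem}\label{lem:correction}
For every $\eps>0$ there is a positive integer $m$ such that, with $r=km$, the matrix $J_{N^r}-P^{\otimes r}$ has a factorization of width at most $(\eps+o(1))N^r$ in which every fan is $o(N^m)$.
\end{lem}
\begin{proof}
Choose a positive integer $u$ with $\theta^u\le\eps$, and then an integer $m>u/\gamma$. Expanding $P^{\otimes r}=(J_N+E)^{\otimes r}$ gives
\[
J_{N^r}-P^{\otimes r}=-\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}E_S,
\]
where $E_S$ is the Kronecker product with $E$ at the positions in $S$ and $J_N$ at the others. Up to a permutation of rows and columns, $E_S=E^{\otimes s}\otimes J_{N^{r-s}}$ with $s=|S|$. We factorize each term separately. To \emph{assign} a copy of $E$ to step $t$ means to use for it the factorization with $B_t=E$ and all other factors equal to $I_N$.

\emph{The term with $s=r$.} Write $E=UV$ with inner dimension at most $\theta N$. For $u$ of the copies of $E$, use the factorization $U\,I\cdots I\,V$, which has width at most $\theta N$ and fans at most $N$. Assign the other $r-u$ copies to the $k$ steps, at most $m$ to each. The resulting width is at most $\theta^uN^r\le\eps N^r$, and each fan is at most $N^{u+(1-\gamma)m}=o(N^m)$.

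\emph{The terms with $1\le s<r$.} Write $s=s_1+\dots+s_k$ with $0\le s_t\le m$ and $s_1\ge1$, and assign $s_t$ copies of $E$ to step $t$. This factorizes $E^{\otimes s}$ with width $N^s$ and fans at most $N^{(1-\gamma)s_t}$. The first step saves a factor $N^\gamma$. We use the all-ones part to share this saving with the other steps and with the width.

Let $M=N^{r-s}=\prod_tN^{m-s_t}$, so that $M\ge N$. Apply Lemma \ref{lem:ones} with $\ell=\lceil\log N\rceil$ and
\[
p_t=\Big\lceil\frac{N^{m-s_t}}{\ell^2}\Big\rceil\quad(t\ge2),\qquad
p_1=\Big\lceil\frac{M}{\ell p'}\Big\rceil,\qquad\text{where } p'=p_2\cdots p_k .
\]
We claim that $p'=o(M)$. For $t\ge 2$ we always have $p_t\le N^{m-s_t}$, and $p_t=o(N^{m-s_t})$ if $s_t<m$. This proves the claim unless $s_t=m$ for all $t\ge2$, in which case $p'=1$ and the claim holds as well. The width for $E^{\otimes s}\otimes J_M$ is therefore at most
\[
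N^sp_1p'\le N^s(M/\ell+p')=o(N^r).
\]
Since $p'\ge\ell^{-2(k-1)}\prod_{t\ge2}N^{m-s_t}$, we have $p_1\le\ell^{2k-3}N^{m-s_1}$. The first fan is thus at most
\[
\ell p_1N^{(1-\gamma)s_1}\le\ell^{2k-2}N^{m-\gamma}=o(N^m).
\]
For $t\ge2$, the $t$-th fan is at most
\[
\ell\Big(\frac{N^{m-s_t}}{\ell^2}+1\Big)N^{(1-\gamma)s_t}\le\frac{N^m}{\ell}+\ell N^{(1-\gamma)m}=o(N^m).
\]
The number of terms, $2^r-1$, does not depend on $N$. Summing their factorizations and changing the sign of one factor proves the lemma.
\end{proof}

One difficulty remains. The auxiliary agents that compute the correction have initial values of their own, and they too must learn the average within $k$ steps. We let each of them imitate an ordinary agent during the first and the last step, using the same edges on both occasions.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $m$ and $r=km$ from Lemma \ref{lem:correction}. Let $W$ be the set of $r$-tuples of nodes of $\HH$. Let $\G_0$ be the graph on $W$ in which two distinct tuples are adjacent if they are equal or adjacent in every coordinate. Its closed neighborhoods, denoted $\Nb_0[\cdot]$, have size at most $(\Delta+1)^r\le(1+o(1))N^m$. The matrices
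\[
Q_1=(A-\lambda I)^{\otimes r},\qquad Q_2=\dots=Q_k=A^{\otimes r}
\]
comply with $\G_0$, and $Q_k\cdots Q_1=P^{\otimes r}$.

Let $Z$ be a set of $n-N^r$ new nodes, so that $2\eps N^r\le|Z|\le3\eps N^r$. For large $N$, we can pad the factorization of Lemma \ref{lem:correction} with zeros so that all its inner index sets equal $Z$. We obtain
\begin{equation}\label{eq:sum}
Q_k\cdots Q_1+B_k\cdots B_1=J_{N^r},
\end{equation}
where $B_1$ is indexed by $Z\times W$, $B_k$ by $W\times Z$, the other $B_t$ by $Z\times Z$, and all fans are $o(N^m)$.

Select each element of $W$ independently with probability $4\eps$. By Hoeffding's inequality, with probability at least $1-(N^r+1)e^{-\Omega(N^m)}$, at least $3\eps N^r$ elements are selected and each set $\Nb_0[w]$ contains at most $5\eps N^m$ of them. For large $N$ there is therefore an injection $\pi:Z\to W$ with
\begin{equation}\label{eq:spread}
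|\Nb_0[w]\cap\pi(Z)|\le5\eps N^m\qquad\text{for all }w\in W .
\end{equation}
Let $\Pi$ be the $W\times Z$ matrix with ones at the positions $(\pi(z),z)$ and zeros elsewhere. On the node set $W\cup Z$, define
\[
A^{(1)}=\begin{pmatrix}Q_1&Q_1\Pi\\B_1&B_1\Pi\end{pmatrix},\qquad
A^{(t)}=\begin{pmatrix}Q_t&0\\0&B_t\end{pmatrix}\ \ (1<t<k),\qquad
A^{(k)}=\begin{pmatrix}Q_k&B_k\\\Pi^TQ_k&\Pi^TB_k\end{pmatrix}.
\]
By \eqref{eq:sum},
\[
A^{(k)}\cdots A^{(1)}=\begin{pmatrix}I\\\Pi^T\end{pmatrix}J_{N^r}\begin{pmatrix}I&\Pi\end{pmatrix}=J_n,
\]
because each column of $(I\ \ \Pi)$ has a single nonzero entry, equal to $1$.

Let $\G$ join two distinct nodes $v,v'$ whenever some $A^{(t)}$ has a nonzero entry at $(v,v')$ or at $(v',v)$. Then $\G$ is connected and $c(\G)\le k$. It remains to bound its degrees.

Since $\pi$ is injective, $B_1\Pi$ consists of distinct columns of $B_1$, and $\Pi^TB_k$ of distinct rows of $B_k$. All the blocks involving some $B_t$ thus contribute $o(N^m)$ to each degree. The blocks $Q_t$ contribute only edges of $\G_0$. The blocks $Q_1\Pi$ and $\Pi^TQ_k$ both contribute only edges $\{z,w\}$ with $w\in\Nb_0[\pi(z)]$. Hence a node of $Z$ has degree at most $(1+o(1))N^m$. By \eqref{eq:spread}, a node of $W$ has degree at most $(1+5\eps+o(1))N^m$. As $N^m\le n^{1/k}$, the theorem follows.
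\end{proof}

\subsection{Flag graphs}

We now supply graphs to which Theorem \ref{thm:general} applies. The use of partial flags to approach the Moore bound is due to Cames van Batenburg and Korsky \cite{CK}. We include the verification so that the paper is self-contained, and add the count of eigenvalues.

Let $q$ be a prime. A \emph{complete flag} in $\mathbb{F}_q^{2k+1}$ is a chain of subspaces $F_1\subset F_2\subset\dots\subset F_{2k}$ with $\dim F_i=i$. It consists of an \emph{even flag} $(F_2,F_4,\dots,F_{2k})$ and an \emph{odd flag} $(F_1,F_3,\dots,F_{2k-1})$, which are said to complete each other.

\begin{defn}
The nodes of the graph $\HH_{k,q}$ are the even flags. Two distinct even flags are adjacent if some odd flag completes both.
\end{defn}

\begin{prop}\label{prop:flags}
Fix $k\ge2$ and let $q\to\infty$. The graph $\HH_{k,q}$ has $N_q=q^{2k^2}(1+O(1/q))$ nodes, maximum degree at most $(q+1)^{2k}$, and diameter at most $k$. Its adjacency matrix has at most $(2k+1)!$ distinct eigenvalues.
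\end{prop}
\begin{proof}
To complete an even or an odd flag, one chooses a one-dimensional subspace in each of $k$ two-dimensional quotients. Every such flag therefore has $(q+1)^k$ completions. This gives the bound on the degree, as well as
\[
N_q=(q+1)^{-k}\prod_{i=1}^{2k}(1+q+\dots+q^i)=q^{2k^2}(1+O(1/q)).
\]

An ordered basis of $\mathbb{F}_q^{2k+1}$ defines a complete flag, with $F_i$ spanned by its first $i$ vectors. By the Bruhat decomposition, any two complete flags are defined by two orderings of one basis. Odd--even transposition sort \cite[Section 5.3.4]{Knuth} transforms any ordering of $2k+1$ items into any other in $2k+1$ rounds. Rounds $1,3,\dots,2k+1$ swap some of the pairs of positions $(1,2),(3,4),\dots,(2k-1,2k)$, and leave the even flag unchanged. The other $k$ rounds swap some of the pairs $(2,3),(4,5),\dots,(2k,2k+1)$, and leave the odd flag unchanged. Each of these $k$ rounds moves the even flag along at most one edge, so the diameter is at most $k$.

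The Bruhat decomposition also shows that $\mathrm{GL}_{2k+1}(\mathbb{F}_q)$ has at most $(2k+1)!$ orbits on ordered pairs of complete flags, and hence on ordered pairs of nodes. This group preserves adjacency, so the entries of every power of the adjacency matrix are constant on these orbits. The powers thus span a space of dimension at most $(2k+1)!$. This bounds the degree of the minimal polynomial, and so the number of distinct eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k=1$, take the complete graph. For $k\ge2$, Proposition \ref{prop:flags} shows that the graphs $\HH_{k,q}$ satisfy the hypotheses of Theorem \ref{thm:general}, with $\sigma=1/(2k^2)$ and $R=(2k+1)!$.

Fix $\eps\in(0,1/4)$ and the corresponding $r$. By the prime number theorem, the ratio of consecutive primes tends to $1$, and so does the ratio of consecutive values of $N_q^r$. The intervals $[(1+2\eps)N_q^r,(1+3\eps)N_q^r]$ therefore cover all large integers. Hence for every large $n$ there is a graph on $n$ nodes with $c(\G)\le k$ and maximum degree at most $(1+6\eps)n^{1/k}$. Since $\eps$ is arbitrary, the degree can be taken at most $(1+o(1))n^{1/k}$, and by \eqref{eq:moore} it is at least $n^{1/k}-1$.

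A ball of radius $k-1$ in such a graph has $O(n^{1-1/k})$ nodes. For large $n$, it follows that $k\le D(\G)\le c(\G)\le k$.

Finally, fix $\delta\in(0,1)$ and take $n=\lceil(1-\delta)d^k\rceil$. For large $d$, the graph just obtained has maximum degree at most $d$, so $\nu(d,k)\ge(1-\delta)d^k$. Together with \eqref{eq:moore}, this gives the limit.
\end{proof}

\section{Consensus with a growing number of iterations}\label{sec:many}

Theorem \ref{thm:nonneg} holds for all $k$, whereas $k$ is fixed in Theorem \ref{thm:main}. If one measures the growth of the network per step, Theorem \ref{thm:main} can also be made uniform in $k$, by inserting occasional de Bruijn steps.

\begin{cor}\label{cor:uniform}
For every $\eps\in(0,1)$ there is a $d_0$ such that $\nu(d,k)\ge((1-\eps)d)^k$ for all $d\ge d_0$ and all $k\ge1$.
\end{cor}
\begin{proof}
Let $\eta=\eps/4$, and choose an integer $K\ge2$ with $(1-3\eta)(\eta/2)^{2/K}\ge1-\eps$. Theorem \ref{thm:main} handles the finitely many $k<K^2$. For large $d$, it also provides a graph $\G'$ with maximum degree at most $(1-2\eta)d$, at least $((1-3\eta)d)^{K-1}$ nodes, and $c(\G')\le K-1$.

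For $k\ge K^2$, write $k=gK+\rho$ with $0\le\rho<K$, and let $h=g+\rho$. Then $h\le2k/K$. Take as nodes the tuples $(x_1,\dots,x_g;y_1,\dots,y_h)$, where each $x_i$ is a node of $\G'$ and each $y_i$ is one of $\lfloor\eta d\rfloor$ letters. Join two tuples if they differ only by moving $x_1$ along an edge of $\G'$. Also join each tuple to all the tuples $(x_2,\dots,x_g,x_1;y_2,\dots,y_h,y)$. The maximum degree is at most $d$.

On the $x$-coordinates, let $F=J\otimes I\otimes\dots\otimes I$, and let $C$ be the permutation matrix of the cyclic shift. Then $(CF)^g=J$. On the $y$-coordinates, let $B$ be the de Bruijn matrix, so that $B^h=J$. The matrix $F\otimes I$ is a product of $K-1$ compliant matrices, and $C\otimes B$ is compliant. Thus
\[
(C\otimes B)^\rho\big[(C\otimes B)(F\otimes I)\big]^g=C^\rho(CF)^g\otimes B^h=J
\]
is a product of $k$ compliant matrices. The number of nodes is at least
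\[
((1-3\eta)d)^{k-h}(\eta d/2)^h\ge((1-3\eta)d)^k(\eta/2)^{2k/K}\ge((1-\eps)d)^k .\qedhere
\]
\end{proof}

For large $d$ and $k$, each step thus multiplies the achievable number of agents by about $d$ on average with real weights, and by about $d/2$ with nonnegative weights. The obstruction for nonnegative weights persists down to degree three. It applies to typical regular graphs, because their diameter is close to the smallest possible.

\begin{prop}\label{prop:random}
For every $d\ge3$ there is a $\kappa_d>0$ such that every connected graph $\G$ of maximum degree at most $d$, with a large enough number $n$ of nodes, satisfies
\[
c_+(\G)\ge(1+\kappa_d)\log_{d-1}n .
\]
Consequently, a uniformly random $d$-regular graph satisfies $c_+(\G)\ge(1+\kappa_d/2)D(\G)$ with probability tending to $1$ as $n\to\infty$.
\end{prop}
\begin{proof}
With probability tending to $1$, a random $d$-regular graph has diameter $(1+o(1))\log_{d-1}n$ \cite{BF}. So it suffices to prove the first claim. If it fails, there are nonnegative solutions of \eqref{eq:prod} with $n\to\infty$ and $k\le(1+o(1))\log_{d-1}n$. In the walk \eqref{eq:walk}, $X_0$ and $X_k$ are then independent and uniform. A ball of radius $j$ has at most $3(d-1)^j$ nodes, so their expected distance is at least $\log_{d-1}n-O(1)\ge k-o(k)$.

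Call a time $1\le t\le k-1$ \emph{bad} if $X_{t-1},X_t,X_{t+1}$ are not all distinct. At a bad time, two steps of the walk can be replaced by at most one. Bad times of the same parity involve disjoint steps, so the distance from $X_0$ to $X_k$ is at most $k$ minus half the number of bad times. The expected number of bad times is therefore $o(k)$.

Let $\tau=\tau(t,v)$ be the probability that $t$ is bad given $X_t=v$. The set $(\In_v\setminus\{v\})\times(\Out_v\setminus\{v\})$ has at most $d^2/4$ elements. By \eqref{eq:overlap}, the pair $(X_{t-1},X_{t+1})$ lies outside it with conditional probability at most $2\tau+\sqrt{(d+1)\tau}$. This pair takes at most $(d+1)^2$ values. Its conditional entropy thus satisfies
\[
H(\alpha_v)+H(\beta_v)\le\log(d^2/4)+\psi(\tau),
\]
for a bounded function $\psi$ that depends only on $d$ and tends to $0$ at $0$. The average of $\tau$ over $t$ and $v=X_t$ is $o(1)$, so the average of $\psi(\tau)$ is $o(1)$ too. Hence $\prod_ta_tb_t\le(d^2/4+o(1))^{k-1}$. Since $a_1,b_{k-1}\le d+1$, Lemma \ref{lem:entropy} gives $n\le(d/2+o(1))^k$. As $d/2<d-1$, this contradicts the assumption on $k$.
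\end{proof}

\section{Conclusion}

The definitive consensus conjecture fails on some graphs, but we have shown that, for every fixed diameter, it holds on graphs that are asymptotically as large as the Moore bound allows. When the network can be designed and the degree is large, linear updates of a single register therefore serve asymptotically as many agents as unrestricted communication. Nonnegative weights cannot do so: for fixed $k\ge2$ and $d\to\infty$, they lose a factor between $\frac{27}{32}2^k$ and $2^k$ in the number of agents.

Our construction uses centrally designed, time-varying weights, and it needs very large degrees before it improves on de Bruijn graphs. We do not know whether Theorem \ref{thm:main} can be achieved for every $k$ by a polynomial in a single compliant matrix, as in \cite{HJOV}. We also leave open the asymptotic value of $\nu_+(d,k)/d^k$ for $k\ge4$, and the consensus number of random regular graphs when weights of both signs are allowed.

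\end{document}
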